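# Model averaging for global Fréchet regression with proportionally many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurisu and Otsu (2025) proved that leave-one-out cross-validation selects asymptotically optimal weights for a fixed number of consistently estimated global Fréchet regressions, and left the case of a growing number open. We prove optimality of the same estimator when the number of predictors, and hence of nested candidates, may be proportional to the sample size. The candidates need not converge, and their population versions need not be unique. We assume bounds on leverage and metric entropy, a non-vanishing prediction error, and a well-separated minimizer in the averaging step. In addition, either the candidates have well-separated minimizers, or the noise is nondegenerate and the design is regular. A counterexample shows that the condition on the averaging step cannot be deleted. A modified criterion satisfies an oracle inequality without it.

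*AMS 2020 subject classifications:* primary 62R20; secondary 62J02.

*Keywords:* Anti-concentration, Asymptotic optimality, Cross-validation, Global Fréchet regression, Model averaging.

## 1. Introduction

Distributions, covariance matrices, directions and trees are naturally treated as points of a metric space. The global Fréchet regression of Petersen and Müller [12] predicts such an object by minimizing a sum of squared distances, weighted as in linear regression. One must then decide how many predictors to use. For real responses, averaging over candidate models is a standard answer (Hansen [7], Hansen and Racine [8]).

Kurisu and Otsu [9] averaged $M$ nested global Fréchet regressions by a weighted Fréchet mean. They showed that leave-one-out cross-validation asymptotically attains the smallest final prediction error when $M$ is fixed, and posed the extension to growing $M$ as an open problem. For the Wasserstein space, Yan et al. [19] proved optimality of $K$-fold cross-validation. With bounded risks, their conditions require $o(n^{1/4})$ candidates. Their risk is measured from the regression function and may vanish, which is a question we do not study.

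Both papers compare each fitted candidate with its limit. When $M$ is proportional to $n$, the large candidates typically have no limit. Leave-one-out cross-validation is known to be accurate in this regime for ridge regression and other convex procedures (Patil et al. [11], Rahnama Rad et al. [14]), and Yu et al. [20] study high-dimensional averaging under convexity and sparsity. Convexity is not available here. The regression weights take both signs, so the Fréchet objective can have distant minimizers even under nonpositive curvature.

This paper proves optimality of the estimator of [9] with $M$ of order $n$, without consistency or identification of the candidates. For example, suppose that:

- the predictors are Gaussian and $\limsup M/n<1$;
- the response space is compact, with $\rho$-entropy $o(\rho^{-2})$;
- the conditional law of the response dominates a fixed measure of full support.

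Then cross-validated selection is asymptotically optimal. Averaging over the whole simplex is also optimal if every probability measure on the space has a unique Fréchet mean. No condition is placed on the regression function. Our theorem also contains the optimality theorem of [9], with their Lipschitz-type condition removed.

The proof uses stability in the sense of Devroye and Wagner [4]. Caponnetto and Rakhlin [3] observed that sampling noise makes an empirical minimizer stable even when the population minimizer is not unique. Our main task is to obtain this effect for signed regression weights, simultaneously over order $n$ models. We use anti-concentration for monotone functions (Erdős [6], Lubell [10], Aizenman et al. [2]). We then bound the frequency of near ties by a linear combination of three infima, to each of which Talagrand's inequality [16] applies.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives two counterexamples. Proofs are in Section 5.

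## 2. Model averaging estimator

Let $(\mathbb Y,d)$ be a fixed totally bounded metric space with at least two points, scaled to have diameter at most one. Let $N(\rho)$ be the least number of closed $\rho$-balls covering it. We observe independent copies $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ of $(X,Y)\in\mathbb R^M\times\mathbb Y$. Both $M\le n-2$ and the law of $(X,Y)$ may depend on $n$. Let $(\mathcal X,\mathcal Y)$ be a further independent copy, and let $\mathbb P_*$ and $\mathbb E_*$ denote probability and expectation given $\mathcal D_n$.

For $1\le m\le M$, put $\tilde x^{(m)}=(1,x_1,\dots,x_m)^\top$ and $p_m=m+1$. For $S\subset[n]=\{1,\dots,n\}$, define
$$
A_{m,S}=\sum_{l\in S}\tilde X_l^{(m)}\tilde X_l^{(m)\top},\qquad
s_{m,S,l}(x)=\tilde X_l^{(m)\top}A_{m,S}^{+}\tilde x^{(m)},\qquad
F_{m,S}(x,\eta)=\sum_{l\in S}s_{m,S,l}(x)d^2(Y_l,\eta),
$$
where $+$ denotes the Moore–Penrose inverse. For invertible $A_{m,S}$ these are the weights of [12]. The $m$th candidate $\hat L_{m,S}(x)$ is a minimizer of $F_{m,S}(x,\cdot)$. For $\boldsymbol w$ in the probability simplex $\mathbb W\subset\mathbb R^M$, the average $\hat m_S(\boldsymbol w,x)$ is a minimizer of
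$$
R_S(\boldsymbol w,x,\eta)=\sum_{m=1}^Mw_md^2(\hat L_{m,S}(x),\eta).
$$
We omit $S$ when $S=[n]$, and write $-i$ and $-B$ for the complements of $\{i\}$ and $B$.

Minimizers are assumed to exist, as they do for compact $\mathbb Y$. They need not be unique, and are chosen by any measurable rule applied to the subsample. Outer probability is understood where needed.

The final prediction error and the cross-validation criterion are
$$
\mathrm{FPE}_n(\boldsymbol w)=\mathbb E_*d^2(\mathcal Y,\hat m(\boldsymbol w,\mathcal X)),\qquad
\mathrm{CV}_n(\boldsymbol w)=\frac1n\sum_{i=1}^nd^2(Y_i,\hat m_{-i}(\boldsymbol w,X_i)).
$$
Let $\hat{\boldsymbol w}$ minimize $\mathrm{CV}_n$, up to $o_p(1)$, over a nonempty set $\mathbb W_n\subset\mathbb W$. The choice $\mathbb W_n=\mathbb W$ gives the estimator of [9]. The set of vertices $\{\boldsymbol e_1,\dots,\boldsymbol e_M\}$ gives model selection.

## 3. Optimality

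A bounded function $F$ on $\mathbb Y$ has an *$(\varepsilon,\zeta)$-tie* if there are $\eta,\eta'$ with
$$
d(\eta,\eta')>\varepsilon,\qquad \max\{F(\eta),F(\eta')\}<\inf F+\zeta .
$$
Let $h_{m,i}=s_{m,i}(X_i)$ be the leverages, and put $h_i=h_{M,i}$.

Suppose $\mathrm{Var}(X)=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular and invertible, and put $Z=\Gamma^{-1}(X-\mathbb EX)$. We call the design *regular* if, for constants $\kappa,c>0$,
$$
\sup_{\|u\|=1}\mathbb E(u^\top\tilde Z^{(M)})^6\le\kappa,\qquad
\mathbb P\Big\{\lambda_{\min}\Big(\sum_{l=1}^n\tilde Z_l^{(M)}\tilde Z_l^{(M)\top}\Big)\ge cn\Big\}\to1,\qquad
\lim_{a\downarrow0}\sup_{n,m}\mathbb P\{\|\tilde Z^{(m)}\|^2<ap_m\}=0. \tag{1}
$$

**Assumption 1.** All constants are independent of $n$.

**C1.** For some $\delta\in(0,1)$, $\;n^{-1}\ln n\cdot\#\{i:h_i>1-\delta\}\xrightarrow{p}0$.

**C2.** $\ln N(\rho)=o(\rho^{-2})$ as $\rho\downarrow0$.

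**C3.** One of the following holds.

(a) For every $\varepsilon>0$ and every positive sequence $\zeta_n\to0$,
$$\max_m\mathbb P_*\{F_m(\mathcal X,\cdot)\text{ has an }(\varepsilon,\zeta_n)\text{-tie}\}\xrightarrow{p}0 .$$

(b) The design is regular, and for every $\varepsilon>0$ there is $v(\varepsilon)>0$ such that
$$
\mathrm{Var}\{d^2(Y,\eta)-d^2(Y,\eta')\mid X\}\ge v(\varepsilon)\quad\text{a.s., whenever }d(\eta,\eta')\ge\varepsilon. \tag{2}
$$

**C4.** For every $\varepsilon>0$ and every positive sequence $\zeta_n\to0$,
$$\sup_{\boldsymbol w\in\mathbb W_n}\mathbb P_*\{R(\boldsymbol w,\mathcal X,\cdot)\text{ has an }(\varepsilon,\zeta_n)\text{-tie}\}\xrightarrow{p}0 .$$

**C5.** For some $\kappa_0>0$, $\;\mathbb P\{\inf_{\boldsymbol w\in\mathbb W_n}\mathrm{FPE}_n(\boldsymbol w)\ge\kappa_0\}\to1$.

C1 does not require the leverages to vanish. Since $\sum_ih_i\le M+1$, it holds for every design when $M\ln n=o(n)$. C2 holds whenever $\int_0^1\sqrt{\ln N(\rho)}\,d\rho<\infty$. C3(b) involves no minimizers at all. It allows, for instance, a uniform response on a sphere, for which the population objective is constant.

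C4 is automatic for selection, because $d^2(L,\cdot)$ has no $(\varepsilon,\varepsilon^2/4)$-tie. It is also automatic for $\mathbb W_n=\mathbb W$ if $\mathbb Y$ is compact and every probability measure on it has a unique Fréchet mean. Indeed, measures whose Fréchet functions have $(\varepsilon,1/j)$-ties, $j\ge1$, would have a weak limit point with two means.

C5 follows from (2). The function $g=d^2(\cdot,\eta)-d^2(\cdot,\eta')$ is 4-Lipschitz, so $\mathrm{Var}\{g(Y)\mid X\}\le16\,\mathbb E\{d^2(Y,\eta_0)\mid X\}$ for every $\eta_0$.

We consider three settings, of which the first is the main one.

- **(I)** C1, C2 and C3 hold.
- **(II)** $M\ln n=o(n)$ and C3(a) holds.
- **(III)** $M$ and the law of $(X,Y)$ are fixed, and $d(\hat L_m(\mathcal X),L_m(\mathcal X))\xrightarrow{p}0$ for some nonrandom maps $L_m$.

**Theorem 1.** *In each of the settings (I)–(III), the following statements hold as $n\to\infty$.*

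*(i) Under C4,*
$$\sup_{\boldsymbol w\in\mathbb W_n}|\mathrm{CV}_n(\boldsymbol w)-\mathrm{FPE}_n(\boldsymbol w)|\xrightarrow{p}0 .$$

*(ii) Under C4 and C5,*
$$\frac{\mathrm{FPE}_n(\hat{\boldsymbol w})}{\inf_{\boldsymbol w\in\mathbb W_n}\mathrm{FPE}_n(\boldsymbol w)}\xrightarrow{p}1 .$$

Theorem 1(ii) of [9] is a special case. Their A1 implies (III), the sample part of their A2 implies C4, and their A4 with their equation (7) implies C5. Their A3 is not needed. We do not give a rate of convergence, and we do not know whether C2 is necessary in (I).

Section 4 shows that cross-validation can overfit at a tie when C4 fails. This can be repaired. For $\lambda>0$ and a bounded function $R$, put
$$
\ell^+_\lambda(y,R)=\sup_\eta\big[d^2(y,\eta)-\lambda\{R(\eta)-\inf R\}\big],\qquad
\ell^-_\lambda(y,R)=\inf_\eta\big[d^2(y,\eta)+\lambda\{R(\eta)-\inf R\}\big].
$$
The first is the ramp loss of structured prediction (Do et al. [5]). Define
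$$
\mathrm{CV}^\pm_{n,\lambda}(\boldsymbol w)=\frac1n\sum_{i=1}^n\ell^\pm_\lambda(Y_i,R_{-i}(\boldsymbol w,X_i,\cdot)),\qquad
\mathrm{FPE}^\pm_{n,\lambda}(\boldsymbol w)=\mathbb E_*\ell^\pm_\lambda(\mathcal Y,R(\boldsymbol w,\mathcal X,\cdot)).
$$

**Theorem 2.** *Fix $\lambda>1$, and let $\tilde{\boldsymbol w}$ minimize $\mathrm{CV}^+_{n,\lambda}$ over $\mathbb W$. In each of the settings (I)–(III), without C4 or C5,*
$$
\mathrm{FPE}_n(\tilde{\boldsymbol w})\le\inf_{\boldsymbol w\in\mathbb W,\,\varepsilon>0}\Big[\mathrm{FPE}_n(\boldsymbol w)+2\varepsilon+\mathbb P_*\{R(\boldsymbol w,\mathcal X,\cdot)\text{ has an }(\varepsilon,1/\lambda)\text{-tie}\}\Big]+o_p(1),
$$
*and*
$$
\mathrm{FPE}_n(\tilde{\boldsymbol w})\le\frac{\lambda}{\lambda-1}\min_m\mathrm{FPE}_n(\boldsymbol e_m)+o_p(1).
$$

The following examples verify the assumptions.

**Example 1** (*Proportional designs*). Suppose that $\limsup M/n<1$ and that the coordinates of $Z$ are independent, with one fixed law having a finite sixth moment. This includes every nondegenerate Gaussian design. Then the design is regular and C1 holds.

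The first part of (1) follows from Rosenthal's inequality. The third follows from Chebyshev's inequality and $\|\tilde Z^{(m)}\|\ge1$. For the remaining claims, adding predictors lets us assume $M/n\to\gamma_0\in(0,1)$. Xiao and Zhou [18] show, under a finite fourth moment, that the least eigenvalue of the centered sample covariance matrix tends to $(1-\sqrt{\gamma_0})^2$. The sample mean satisfies $\|\bar Z\|^2\xrightarrow{p}\gamma_0$, so the second part of (1) follows.

Now split the sample into $J$ nearly equal blocks, with $1-1/J>\gamma_0$, and apply this eigenvalue bound to the complement of each block. With probability tending to one, $h_i/(1-h_i)\le\|\tilde Z_i^{(M)}\|^2/(c'n)$ for all $i$ and some constant $c'>0$. Since $\mathbb P(\|\tilde Z^{(M)}\|^2>2n)=O(1/n)$, C1 follows.

**Example 2** (*Matrices and distributions*). Let $\mathbb Y$ be isometric to a compact convex subset of a Hilbert space. If weights of any signs sum to one, the weighted sum of squared distances equals $\|\eta-z\|^2$ plus a constant, for some $z$. It therefore has no $(\varepsilon,\varepsilon^2/4)$-tie, and C4 holds.

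The weights $s_{m,l}(\mathcal X)$ sum to one whenever $\tilde{\mathcal X}^{(M)}$ lies in the range of $A_M$. This fails with probability at most $\mathbb P(h_n=1)$, so C1 implies C3(a).

C2 holds for compact convex sets of matrices or of Cholesky factors. It also holds for the Wasserstein space over a compact interval, where $\ln N(\rho)=O(1/\rho)$ by [17, Theorem 2.7.5]. In these spaces, optimality needs only C1 and C5.

**Example 3** (*Curved spaces*). Let $\mathbb Y$ be compact, and suppose that the law of $Y$ given $X$ dominates a fixed measure $\nu$ of full support. For $g=d^2(\cdot,\eta)-d^2(\cdot,\eta')$, the conditional variance is at least $\min_a\int(g-a)^2d\nu$. This is continuous in $(\eta,\eta')$, and it is positive for $\eta\ne\eta'$ because $g(\eta)<0<g(\eta')$. Hence (2) holds.

On a compact connected Riemannian manifold, or a closed spherical cap of radius less than $\pi/2$, local noise suffices. Suppose that the conditional density exceeds a fixed positive constant on a geodesic ball of fixed radius inside $\mathbb Y$, whose center may depend on $X$. If $g$ were constant on this ball, differentiation at a point $y$ outside the two cut loci would give $\log_y\eta=\log_y\eta'$, so $\eta=\eta'$. Compactness again gives (2). These spaces also satisfy C2.

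With such noise, C2 and the designs of Example 1, selection is asymptotically optimal and Theorem 2 applies. Fréchet means are unique in compact CAT(0) spaces (Sturm [15, Proposition 4.3]) and in the above caps (Afsari [1, Theorem 2.1]). There the estimator of [9] is asymptotically optimal over the whole simplex.

## 4. Counterexamples

### 4.1. A tie in the averaging step

We use an unscaled metric here. Let $\mathbb Y$ consist of $[-1,1]$, with its usual metric, and five points $a_\pm,y_\pm,o$. For $t\in[-1,1]$, set
$$
d^2(t,a_\pm)=100\pm(t+2),\quad d^2(t,y_\pm)=110\mp t,\quad d^2(o,a_\pm)=100\mp2,\quad d^2(o,y_\pm)=105 .
$$
Set $d(a_+,y_+)=d(a_-,y_-)=1$, and let all remaining distances between distinct points be 18. This is a metric. Distances between the clusters $[-1,1]$, $\{a_+,y_+\}$, $\{a_-,y_-\}$ and $\{o\}$ lie in $[9,18]$, and on each cluster the distance to an outside point is 1-Lipschitz.

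Let $X$ be uniform on $\{(0,0),(1,0),(0,1)\}$. Let $Y=0$ at the first two points, and let $Y$ be uniform on $\{y_+,y_-\}$ at the third.

**Proposition 1.** *In this model, with $M=2$ and $\mathbb W_n=\mathbb W$, setting (III) and C5 hold, but the ratio in Theorem 1(ii) tends in probability to $65/42$.*

### 4.2. An irregular design

Let $\mathbb Y=\{0,1\}$, with ties broken in favor of 0, and let $M=\lceil\sqrt n\rceil$. Let $G\in\{0,\dots,M\}$ satisfy $\mathbb P(G=j)=1/n$ for $j\ge1$. The $j$th predictor is $1\{G=j\}$. Let $\mathbb P(Y=1\mid G)$ be $1/2$ if $G=0$ and $3/4$ otherwise.

**Proposition 2.** *For selection in this model, C1, C2, C4, C5 and (2) hold, but*
$$\liminf_{n\to\infty}\mathbb P\Big\{\max_m|\mathrm{CV}_n(\boldsymbol e_m)-\mathrm{FPE}_n(\boldsymbol e_m)|\ge1/3\Big\}>0 .$$

Thus Theorem 1(i) fails if regularity of the design is deleted from C3(b), already when $M$ is of order $\sqrt n$.

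## 5. Technical details

We repeatedly use that $d^2$ is 2-Lipschitz in each argument. The losses $\ell^\pm_\lambda$ take values in $[0,1]$ and are $2\lambda$-Lipschitz in $R$ for the supremum norm. If $\eta^*$ minimizes $R$, then
$$
0\le\pm\{\ell^\pm_\lambda(y,R)-d^2(y,\eta^*)\}\le2\varepsilon+1\{R\text{ has an }(\varepsilon,1/\lambda)\text{-tie}\}. \tag{3}
$$
Indeed, points with $R(\eta)\ge\inf R+1/\lambda$ do not improve on $\eta^*$ in either extremum. In the absence of a tie, all other points are within $\varepsilon$ of $\eta^*$.

Under C2, $N(a/\sqrt{\ln j})\le\sqrt j$ for each fixed $a>0$ and all large $j$. Hence there are $\rho_j\in(0,1]$ with
$$
N(\rho_j)\le\sqrt j,\qquad \rho_j^2\ln j\to0. \tag{4}
$$

Put $\sigma_m=\sqrt{p_m/n}$. Let $q_{m,S}(x)$ be the least value of $\|s\|^2$ subject to $\sum_{l\in S}s_l\tilde X_l^{(m)}=\tilde x^{(m)}$, with value $\infty$ if there is no solution. When finite, it is attained by the weights $s_{m,S,l}(x)$. It increases with $m$ and decreases with $S$. We also use the standard facts
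$$q_{m,-i}(X_i)=\frac{h_{m,i}}{1-h_{m,i}},\qquad\sum_ih_{m,i}\le p_m .$$

Let $B$ be a uniformly random $k$-subset of $[n]$, and let $I$ be uniform on $B$. The pair $(B,I)$ is independent of everything else, and $\mathbb E_*$ now also averages over it. Define
$$
\alpha_n=\max_m\mathbb E_*\big[d(\hat L_m(\mathcal X),\hat L_{m,-B}(\mathcal X))+d(\hat L_{m,-I}(X_I),\hat L_{m,-B}(X_I))\big].
$$

**Lemma 1.** *If $\ln(2M)/k\to0$ and $\alpha_n\xrightarrow{p}0$, then for each fixed $\lambda>0$,*
$$
\sup_{\boldsymbol w\in\mathbb W}|\mathrm{CV}^\pm_{n,\lambda}(\boldsymbol w)-\mathrm{FPE}^\pm_{n,\lambda}(\boldsymbol w)|\xrightarrow{p}0. \tag{5}
$$

**Proof.** Write $\ell$ for either loss. Since $I$ is uniform on $[n]$, the cross-validation criterion equals $\mathbb E_*\ell(Y_I,R_{-I}(\boldsymbol w,X_I,\cdot))$. Replacing both $R_{-I}$ and $R$ by $R_{-B}$ changes the difference in (5) by at most $4\lambda\alpha_n$. What remains is the average over $B$ of
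$$
\Xi_B(\boldsymbol w)=\frac1k\sum_{i\in B}\ell(Y_i,R_{-B}(\boldsymbol w,X_i,\cdot))-\mathbb E\{\ell(\mathcal Y,R_{-B}(\boldsymbol w,\mathcal X,\cdot))\mid\mathcal D_n,B\}.
$$

Fix $B$ and condition on the observations outside it. We use Maurey's sampling argument [13]. Let $\boldsymbol w'$ be the empirical distribution of $K$ independent draws from $\boldsymbol w$. Using a $\rho$-net, we obtain for every $x$
$$
\mathbb E_{\boldsymbol w'}\|R_{-B}(\boldsymbol w',x,\cdot)-R_{-B}(\boldsymbol w,x,\cdot)\|_\infty\le4\rho+N(\rho)K^{-1/2}.
$$
There are at most $M^K$ values of $\boldsymbol w'$. Each $\Xi_B(\boldsymbol w')$ is a centered mean of $k$ independent variables in $[0,1]$. Hoeffding's maximal inequality therefore gives
$$
\mathbb E\sup_{\boldsymbol w}|\Xi_B(\boldsymbol w)|\le4\lambda\{4\rho+N(\rho)K^{-1/2}\}+\sqrt{\ln(2M^K)/(2k)} .
$$
Average over $B$. Then let $n\to\infty$, $K\to\infty$ and $\rho\to0$, in this order. □

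Given $\delta\in(0,1)$, put $\gamma=\delta/2$, and call $B$ *good* if $A_{M,-B}\succeq\gamma A_M$.

**Lemma 2.** *For every sample,*
$$
\mathbb P_*(B\text{ is not good})\le\frac kn\#\{i:h_i>1-\delta\}+\frac{4k^2}{\delta^2n}. \tag{6}
$$
*For $\rho>0$, let $\theta=\gamma^{-1}\{k\sqrt{N(\rho)/n}+2\rho\sqrt k\}$. Then, for all $m$ and $x$,*
$$
\mathbb E_*\big[1\{B\text{ good}\}\|F_m(x,\cdot)-F_{m,-B}(x,\cdot)\|_\infty\big]\le\theta\sqrt{q_m(x)}, \tag{7}
$$
$$
\mathbb E_*\big[1\{B\text{ good}\}\|F_{m,-I}(X_I,\cdot)-F_{m,-B}(X_I,\cdot)\|_\infty\big]\le\theta\sigma_m/\sqrt\gamma. \tag{8}
$$

**Proof.** The set $B$ is good if the $B\times B$ block of the hat matrix of model $M$ has operator norm at most $1-\gamma$. The off-diagonal part of this block has expected squared Frobenius norm at most $(k/n)^2p_M\le k^2/n$. Markov's inequality, with a union bound for the diagonal, gives (6).

Let $S=[n]$, or condition on $I=i$ and let $S=[n]\setminus\{i\}$. In both cases, each index of $S$ belongs to $B'=B\cap S$ with probability at most $k/n$. Let $\mathbf X$ be the design matrix of model $m$ on $S$, and let $H$ be its hat matrix. Suppose that $q_{m,S}(x)<\infty$ and $B$ is good. Then
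$$\gamma A_{m,S}\preceq A_{m,-B}\preceq A_{m,S}.$$
Thus the two Gram matrices have the same range, and $\|H_{B'B'}\|\le1-\gamma$.

Let $s$ and $s'$ be the weight vectors at $x$ for $S$ and $S\setminus B'$, the latter extended by zeros. Let $u$ agree with $\mathbf XA_{m,-B}^+\tilde x^{(m)}$ on $B'$ and vanish elsewhere. Then $s'+u$ lies in the column space of $\mathbf X$. Also $Hs'=s$, because $\mathbf X^\top s'=\tilde x^{(m)}$. Hence
$$s-s'=(\mathrm{Id}-H)u .$$
Restricting this identity to $B'$ gives $\|u\|\le\|s_{B'}\|/\gamma$.

For $b$ in a minimal $\rho$-net, put $e(b)=(\mathrm{Id}-H)(d^2(Y_l,b))_{l\in S}$, so that $\|e(b)\|^2\le n$. Approximating each $\eta$ by a net point yields
$$
\|F_{m,S}(x,\cdot)-F_{m,-B}(x,\cdot)\|_\infty\le\frac{\|s_{B'}\|}{\gamma}\Big\{\Big(\sum_b\|e(b)_{B'}\|^2\Big)^{1/2}+2\rho\sqrt n\Big\}.
$$
Neither $s$ nor $e(b)$ depends on $B'$. The averages of $\|s_{B'}\|^2$ and $\sum_b\|e(b)_{B'}\|^2$ over $B'$ are at most $kq_{m,S}(x)/n$ and $kN(\rho)$. By the Cauchy–Schwarz inequality, the average of the right side is at most $\theta\sqrt{q_{m,S}(x)}$. This proves (7).

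If $i$ belongs to a good set, then $h_{m,i}\le1-\gamma$, so $q_{m,-i}(X_i)\le h_{m,i}/\gamma$. Averaging over $i$ proves (8). □

The next lemma is the main step.

**Lemma 3.** *Under C2 and C3(b), for every $\varepsilon>0$ and every positive sequence $u_n\to0$,*
$$\max_m\mathbb P_*\{F_m(\mathcal X,\cdot)\text{ has an }(\varepsilon,u_n\sigma_m)\text{-tie}\}\xrightarrow{p}0 .$$

**Proof.** When $A_M$ is invertible, the triangular affine map $X\mapsto Z$ leaves all full-sample weights unchanged. We may therefore assume $X=Z$. Fix $t\in(0,1)$. Constants $C$ below may depend on $t$, $\varepsilon$ and the constants in C3(b), but not on $n$ or $m$. Write $s_l(x)=s_{m,l}(x)$.

*Step 1: many weights are large.* Let $\mu$ be the largest empirical third absolute moment among the coordinates of $\tilde X^{(M)}$. There are at most $n$ coordinates, so Chebyshev's inequality gives $\mathbb P(\mu>\sqrt\kappa+r)\le\kappa/r^2$. Thus
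$$A_M\succeq cn\,\mathrm{Id},\qquad\mu\le C$$
with probability at least $1-t-o(1)$. Condition on such a design. All bounds below are uniform over these designs.

We have $\sum_l\|\tilde X_l^{(m)}\|^3\le np_m^{3/2}\mu$ and $\operatorname{tr}A_m\le np_m\mu^{2/3}$. By (1),
$$
\mathbb E_*\sum_l|s_l(\mathcal X)|^3\le\frac{\sqrt\kappa}{(cn)^3}\sum_l\|\tilde X_l^{(m)}\|^3\le\frac{C\sigma_m^3}{\sqrt n},\qquad
\mathbb E_*\big[\tilde{\mathcal X}^{(m)\top}A_m\tilde{\mathcal X}^{(m)}\big]\le Cnp_m .
$$
Moreover, $\sum_ls_l(x)^2\ge\|\tilde x^{(m)}\|^4/(\tilde x^{(m)\top}A_m\tilde x^{(m)})$. Markov's inequality and the last part of (1) give a constant $a>0$ and design-dependent sets $\mathcal G_m$, with $\mathbb P_*(\mathcal X\notin\mathcal G_m)\le t$, on which
$$
\sum_ls_l(x)^2\ge a\sigma_m^2,\qquad\sum_l|s_l(x)|^3\le\frac{\sigma_m^3}{a\sqrt n}.
$$
For $x\in\mathcal G_m$, the set $\mathcal J=\{l:s_l(x)^2\ge a\sigma_m^2/(2n)\}$ contributes at least $a\sigma_m^2/2$ to the first sum. Hölder's inequality then gives $|\mathcal J|\ge a^5n/8$.

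*Step 2: anti-concentration at one point.* Put $v=v(\varepsilon/2)$. Cover $\mathbb Y$ by finitely many balls $U_j$, with centers $b_j$ and radius $r=\min(\varepsilon/4,\sqrt v/16)$. Let $V_j(x)=\inf_{\eta\in U_j}F_m(x,\eta)$. An $(\varepsilon,\zeta)$-tie implies $|V_j-V_{j'}|\le\zeta$ for some pair with $d(b_j,b_{j'})\ge\varepsilon/2$. Fix such a pair, and put
$$
D=V_j-V_{j'},\qquad g=d^2(\cdot,b_j)-d^2(\cdot,b_{j'}),\qquad
\pi_m(u)=\mathbb P_*\{\mathcal X\in\mathcal G_m,\ |D(\mathcal X)|\le u\sigma_m\}.
$$
The number of pairs is fixed and $t$ is arbitrary, so it suffices to prove $\max_m\pi_m(u_n)\xrightarrow{p}0$.

Fix $x\in\mathcal G_m$. Changing $Y_l$ from $y$ to $y'$ changes $D(x)$ by $s_l(x)\{g(y')-g(y)\}$, up to an error of at most $8r|s_l(x)|\le\sqrt v\,|s_l(x)|/2$. This holds whatever the other responses are.

Generate each $Y_l$ by drawing two independent copies from its conditional law and choosing one by a fair bit. The difference of their $g$-values is bounded by 2 and has second moment at least $2v$. Its absolute value is therefore at least $\sqrt v$ with probability at least $v/4$. Let $\mathcal J'\subset\mathcal J$ be the set of indices where this occurs.

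Condition on all the copies and on the bits outside $\mathcal J'$. After relabeling, switching any remaining bit from 0 to 1 increases $D(x)$ by at least $\sigma_m/(C\sqrt n)$. These bits can be generated by ordering $\mathcal J'$ at random and setting an initial segment, of independent $\mathrm{Bin}(|\mathcal J'|,1/2)$ length, equal to 1. Given the order, at most $1+Cu\sqrt n$ lengths give $|D(x)|\le u\sigma_m$. Each length has probability at most $(1+|\mathcal J'|)^{-1/2}$.

Finally, $|\mathcal J'|$ stochastically dominates $\mathrm{Bin}(|\mathcal J|,v/4)$, so $\mathbb E(1+|\mathcal J'|)^{-1}\le4/(v|\mathcal J|)\le C/n$. Integrating over $x$ gives
$$
\mathbb E\pi_m(u)\le C(u+n^{-1/2}). \tag{9}
$$

*Step 3: concentration of the frequency of ties.* Summing (9) over all $m$ would not suffice. Put $\tau=u\sigma_m$ and
$$
W(z)=\mathbb E_*\big[1_{\mathcal G_m}(\mathcal X)\min\{V_j(\mathcal X)+z,V_{j'}(\mathcal X)\}\big].
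$$
The identity
$$
(2\tau-|D|)_+=2\min(V_j,V_{j'})-\min(V_j+2\tau,V_{j'})-\min(V_j-2\tau,V_{j'})
$$
shows that
$$
\pi_m(u)\le\tau^{-1}\{2W(0)-W(2\tau)-W(-2\tau)\}\le2\pi_m(2u). \tag{10}
$$

We use the following consequence of Talagrand's convex distance inequality [16, Theorem 4.1.1]. Let $f$ be a bounded measurable function of independent variables. Suppose that for every $y$ and $\beta>0$ there are $c_l\ge0$, with $\sum_lc_l^2\le L^2$, such that
$$
f(y')\le f(y)+\beta+\sum_lc_l1\{y_l\ne y_l'\}\quad\text{for all }y'. \tag{11}
$$
Then $\mathbb P(f\le z)\,\mathbb P(f\ge z+s)\le e^{-s^2/(4L^2)}$ for all $z$ and $s>0$. Consequently, $\mathbb P(|f-\mathbb Ef|>s)\le C_0e^{-s^2/(C_0L^2)}$ for a universal $C_0$.

We check (11) for $W(z)$ as a function of the responses. At a response vector $y$, choose a point $\eta(x)$ attaining the minimum inside $W(z)$ up to $\beta$, and record which of the two balls is used. This can be done measurably with countable dense subsets. Keeping the same choice at $y'$ gives (11) with
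$$
c_l=2\sup_{y_0\in\mathbb Y}\big|\mathbb E_*[1_{\mathcal G_m}(\mathcal X)s_l(\mathcal X)d^2(y_0,\eta(\mathcal X))]\big| .
$$
Partition $\mathcal G_m$ into $N(\rho)$ sets $E_b$, according to a net point $b$ within $\rho$ of $\eta(x)$. Then
$$
c_l\le2\sum_b\big|\mathbb E_*[1_{E_b}(\mathcal X)s_l(\mathcal X)]\big|+4\rho\,\mathbb E_*|s_l(\mathcal X)| .
$$
The vector $\tilde{\mathcal X}^{(m)}$ has identity second moment matrix. Hence $\xi_b=\mathbb E_*[1_{E_b}(\mathcal X)\tilde{\mathcal X}^{(m)}]$ satisfies $\|\xi_b\|^2\le\mathbb P_*(\mathcal X\in E_b)$, and
$$
\sum_l\big(\mathbb E_*[1_{E_b}(\mathcal X)s_l(\mathcal X)]\big)^2=\xi_b^\top A_m^{-1}\xi_b\le\frac{\mathbb P_*(\mathcal X\in E_b)}{cn},\qquad
\sum_l\mathbb E_*s_l(\mathcal X)^2=\operatorname{tr}A_m^{-1}\le\frac{\sigma_m^2}{c}. \tag{12}
$$
We can therefore take $L=C\{\sqrt{N(\rho)/n}+\rho\sigma_m\}$. With $\rho=\rho_{p_m}$ from (4), this is at most $C\sigma_m\omega_m$, where $\omega_m=p_m^{-1/4}+\rho_{p_m}$. The sequence $\omega_m$ does not depend on $n$, and $\omega_m^2\ln m\to0$.

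*Step 4: conclusion.* Fix $t'>0$. By (9), we can fix $u>0$ so that the middle term of (10) has mean at most $t'$ for all $m$ and all large $n$. Step 3 gives
$$\mathbb P\{\pi_m(u)>2t'\}\le C\exp\{-t'^2u^2/(C\omega_m^2)\}.$$
The right side is summable in $m$, and $\pi_m(u_n)\le\pi_m(u)$ for large $n$. Using (9) and Markov's inequality for $m\le m_0$, we obtain
$$
\mathbb P\{\max_m\pi_m(u_n)>2t'\}\le\frac{Cm_0(u_n+n^{-1/2})}{t'}+C\sum_{m>m_0}\exp\Big(-\frac{t'^2u^2}{C\omega_m^2}\Big).
$$
Let $n\to\infty$ and then $m_0\to\infty$. □

**Lemma 4.** *In each of the settings (I)–(III), (5) holds for every fixed $\lambda>0$.*

**Proof.** We verify the conditions of Lemma 1. In (III), take $k=\lfloor\sqrt n\rfloor$. Every fit in $\alpha_n$ uses at least $n-k$ observations and is evaluated at an independent point. The triangle inequality and bounded convergence give $\mathbb E\alpha_n\to0$.

In (I) and (II), choose a nonrandom $k\le\ln^2n$ with $k/\ln n\to\infty$, slowly enough that the right side of (6) is $o_p(1)$. In (II) we use $\delta=1/2$. We also require the following.

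- In (I), take $\rho=\rho_n$ from (4) and $k\rho_n^2\to0$. Then $\theta\to0$.
- In (II), take $\rho=1$ and $kp_M/n\to0$. Then $\theta=O(\sqrt k)$.

In both cases $\theta\sigma_M\to0$.

Under C3(a), put $\bar\sigma_m=\sigma_M$ and $\tau_m=(\theta\sigma_M)^{1/2}$. Under C3(b) in (I), put $\bar\sigma_m=\sigma_m$ and $\tau_m=\theta^{1/2}\sigma_m$. Then $\max_m\theta\bar\sigma_m/\tau_m\to0$. By C3(a) or Lemma 3, for every $\varepsilon>0$,
$$
\max_m\mathbb P_*\{F_m(\mathcal X,\cdot)\text{ has an }(\varepsilon,4\tau_m)\text{-tie}\}\xrightarrow{p}0. \tag{13}
$$

For every $K_n\to\infty$, we also have $\max_m\mathbb P_*\{q_m(\mathcal X)>K_n\bar\sigma_m^2\}\xrightarrow{p}0$. Under C3(b), this follows from the last bound in (12). Under C3(a), use $q_m(\mathcal X)\le q_{M,-n}(\mathcal X)$. The latter has the law of $h_n/(1-h_n)$, so the maximum has expectation at most $\mathbb P(h_n>1-\delta)+(\delta K_n)^{-1}\to0$.

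Taking $K_n\to\infty$ slowly, Lemma 2 and Markov's inequality give
$$
\begin{aligned}
&\max_m\mathbb P_*\{\|F_m(\mathcal X,\cdot)-F_{m,-B}(\mathcal X,\cdot)\|_\infty\ge\tau_m\}\xrightarrow{p}0,\\
&\max_m\mathbb P_*\{\|F_{m,-I}(X_I,\cdot)-F_{m,-B}(X_I,\cdot)\|_\infty\ge\tau_m\}\xrightarrow{p}0.
\end{aligned}\tag{14}
$$

If $\|F-F'\|_\infty<\tau$, an $(\varepsilon,2\tau)$-tie of $F'$ is an $(\varepsilon,4\tau)$-tie of $F$. So (13) and (14) imply
$$
\max_m\mathbb P_*\{F_{m,-B}(\mathcal X,\cdot)\text{ has an }(\varepsilon,2\tau_m)\text{-tie}\}\xrightarrow{p}0. \tag{15}
$$
The same holds with $X_I$ in place of $\mathcal X$. To see this, condition on $B$ and the observations outside it, and apply Hoeffding's maximal inequality to the tie indicators of the points in $B$. The replacement causes an error whose maximum over $m$ has mean at most $\sqrt{\ln(2M)/(2k)}\to0$.

Finally, if $\|F-F'\|_\infty<\tau$ and $F'$ has no $(\varepsilon,2\tau)$-tie, any minimizers of $F$ and $F'$ are within $\varepsilon$ of each other. Thus (14) and the two versions of (15) yield $\alpha_n\le2\varepsilon+o_p(1)$ for every $\varepsilon>0$. □

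**Proof of Theorem 1.** By Lemma 4 and a diagonal argument, (5) holds along some sequence $\lambda_n\to\infty$. By (3), $\mathrm{CV}^-_{n,\lambda_n}\le\mathrm{CV}_n\le\mathrm{CV}^+_{n,\lambda_n}$. By (3) and C4,
$$\sup_{\boldsymbol w\in\mathbb W_n}|\mathrm{FPE}^\pm_{n,\lambda_n}(\boldsymbol w)-\mathrm{FPE}_n(\boldsymbol w)|\le2\varepsilon+o_p(1)$$
for every $\varepsilon>0$. This proves (i). It follows that $\mathrm{FPE}_n(\hat{\boldsymbol w})=\inf_{\mathbb W_n}\mathrm{FPE}_n+o_p(1)$, and C5 gives (ii). □

**Proof of Theorem 2.** By (3) and Lemma 4,
$$\mathrm{FPE}_n(\tilde{\boldsymbol w})\le\mathrm{FPE}^+_{n,\lambda}(\tilde{\boldsymbol w})\le\inf_{\boldsymbol w\in\mathbb W}\mathrm{FPE}^+_{n,\lambda}(\boldsymbol w)+o_p(1).$$
The first claim follows from (3). The second follows from
$$
\ell^+_\lambda(y,d^2(L,\cdot))\le\sup_{r\ge0}\big[\{d(y,L)+r\}^2-\lambda r^2\big]=\frac{\lambda}{\lambda-1}d^2(y,L). \qquad\square
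$$

**Proof of Proposition 1.** Let $n_0$ count the observations with $X=(0,0)$, and let $n_\pm$ count those with $Y=y_\pm$. The statements below hold with probability tending to one.

Each candidate is the sample Fréchet mean of the observations sharing its predictor values. At $(1,0)$, both candidates equal 0. At the other two points, the first candidate minimizes $n_0t^2-(n_+-n_-)t$, and so equals $\hat t=(n_+-n_-)/(2n_0)=o_p(1)$. The second equals 0 at $(0,0)$ and $o$ at $(0,1)$. The same description applies after any one deletion.

Thus (III) holds. The second candidate is the conditional Fréchet mean, so $\inf_{\mathbb W}\mathrm{FPE}_n=105/3=35$. The first two predictor values contribute $o_p(1)$ to both criteria, uniformly in $\boldsymbol w=(w,1-w)$.

At $(0,1)$, with candidates $t$ and $o$, the averaging objective satisfies
$$
R(a_\pm)=100\pm\{w(t+4)-2\},\quad R(y_\pm)\ge105,\quad R(o)=324w,\quad \min_{[-1,1]}R=324(1-w).
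$$
The minimizer is never $y_\pm$, and it is $a_+$ or $a_-$ when $w$ is near $1/2$. Deleting a response $y_\pm$ gives $t=\hat t\mp1/(2n_0)$. At $w=2/(4+\hat t)$, every deleted $y_\pm$ is therefore predicted by $a_\pm$, and $\mathrm{CV}_n=1/3+o_p(1)$.

Any other possible prediction of $y_\pm$ has loss at least 105. Hence $\hat{\boldsymbol w}$ must predict some deleted $y_+$ by $a_+$ and some deleted $y_-$ by $a_-$. The formula for $R(a_\pm)$ then forces $\hat w\xrightarrow{p}1/2$. The full-sample prediction at $(0,1)$ is thus $a_+$ or $a_-$, so $\mathrm{FPE}_n(\hat{\boldsymbol w})\xrightarrow{p}(1+324)/6$. Dividing by 35 gives $65/42$. □

**Proof of Proposition 2.** C2 and (2) are immediate, and C1, C4 and C5 follow from the discussion after Assumption 1. Put
$$\xi_j=\sum_{i:G_i=j}(2Y_i-1),\qquad T_m=\sum_{j>m}\xi_j .$$
At a point with $G=0$, model $m$ takes a majority vote among the observations with $G_i=0$ or $G_i>m$. If $\xi_0+T_m\in\{0,1\}$, every leave-one-out prediction with $G_i=0$ is wrong. Then $\mathrm{CV}_n(\boldsymbol e_m)\ge n^{-1}\#\{i:G_i=0\}\xrightarrow{p}1$, whereas $\mathrm{FPE}_n(\boldsymbol e_m)=1/2+O(M/n)$ for all $m$. It remains to show that such an $m$ exists with probability bounded away from zero.

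We have $\mathbb ET_1=(M-1)/2$, $\mathrm{Var}(T_1)\le M$, and $\mathbb E\xi_j^2\le2$ for $j\ge1$. Hence, with probability at least $1/2-o(1)$,
$$
T_1\ge M/3,\qquad\sum_{j\ge1}\xi_j^2\le4M,\qquad\#\{i:G_i\ne0\}\le2M .
$$
On this event, let $r$ be the number of strict upper records of the walk $0=T_M,T_{M-1},\dots,T_1$. The Cauchy–Schwarz inequality gives $M/3\le\sqrt{4Mr}$, so $r\ge M/36$. The set $\{-T_m,1-T_m:1\le m\le M\}$ therefore contains at least $M/72$ integers of each parity, all at most $2M+1$ in absolute value.

Given all the $G_i$ and the responses with $G_i\ne0$, the variable $\xi_0$ is a sum of between $n-2M$ and $n$ fair signs. By the local limit theorem, it equals each of these integers of the correct parity with probability at least $c'/\sqrt n$, for a constant $c'>0$. Since $M\ge\sqrt n$, the claim follows. □
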